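# A Short Proof that Decision Trees with Learnable Leaves Are Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $DT(X,Y,C)$ be the class of decision trees that branch on the variables $X$ and carry at each leaf a function from $C$ over a disjoint set of variables $Y$. Bshouty, Tamon and Wilson proved that if $C$ is exactly learnable from membership and equivalence queries, then so is $DT(X,Y,C)$, provided the learner is told $X$ and $Y$. Their algorithm runs many copies of a learner for boolean decision trees, maintains a table that separates the leaf functions, and restarts whenever the table is refined.

We give a direct proof from one elementary counting lemma. It needs no learner for boolean decision trees, no table and no restarts. For a tree with $s$ leaves, the algorithm asks at most $s^2+sE$ equivalence queries, where $E$ is the number needed for one leaf. The same lemma gives the two other principal results of that paper, on constant leaves and lattice-valued leaves, in a few lines each.

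## 1 Introduction

A decision tree divides its inputs into cases, and each case may call for its own function of some further variables. Following Bshouty, Tamon and Wilson [BTW98], we write $DT(X,Y,C)$ for the class of decision trees over $X$ with leaves labeled by functions from $C$ over $Y$. The sets $X$ and $Y$ are disjoint, and both are known to the learner. Throughout, $n=|X|$ and $s$ is the number of leaves.

Bshouty [Bs93] showed how to learn boolean decision trees through his monotone theory, which builds on Angluin's algorithm for monotone DNF [A88]. Feldman and Shoham [FS22] give a recent geometric account of that theory. Multiplicity automata provide a second way to learn boolean trees, with automata as hypotheses [BBBKV00]. Leaves from an arbitrary learnable class are the subject of the main theorem of [BTW98], which we prove in the following form.

**Theorem 1:** *If $C$ is exactly learnable, then so is $DT(X,Y,C)$. If the learner for $C$ uses at most $E$ equivalence queries and $M$ membership queries on each leaf function, then $s^2+sE$ equivalence queries and $s^2(n^2+2)+s(M+2E)$ membership queries suffice.*

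The two companion results of [BTW98] follow by the same method.

**Theorem 2:** *For any set $C$ of constants, $s^2$ equivalence queries and $s^2(n^2+1)$ membership queries suffice to learn $DT(X,\emptyset,C)$ in polynomial time.*

**Theorem 3:** *If $C$ is a bounded lattice, the bounds of Theorem 2 also hold with hypotheses that are depth-three formulas over the lattice.*

The hypotheses in Theorems 1 and 2 are decision lists whose tests are CNF formulas, where [BTW98] uses depth-three tests. The bounds in Theorem 2 are smaller than those of [BTW98] by a factor of $s$. That paper obtains Theorem 3 from a more general monotone theory for lattice-valued functions, which we neither use nor reprove.

The difficulty in the original proof of Theorem 1 comes from grouping the assignments to $X$ by their leaf function. A learner cannot directly test whether two leaf functions are equal. It therefore groups assignments provisionally in a history matrix and runs the algorithm of [Bs93] for each group. It restarts when the grouping changes, and a separate argument bounds the work done while the grouping is wrong.

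Our algorithm never decides whether two leaf functions are equal. Each copy of the learner for $C$ is tied permanently to one assignment $a$ to $X$, so its target $f(a,\cdot)$ never changes. Suppose its hypothesis is used at $(x,y)$ and is wrong. If $f(x,y)=f(a,y)$, then $y$ is a counterexample for that copy. Otherwise, a walk from $x$ toward $a$ finds a clause that separates $x$ from the leaf of $a$. *This clause depends only on $a$ and the leaf in which the walk ends, whichever $y$ was used.* Hence there are fewer than $s$ such clauses for each $a$.

The ingredients have earlier sources. Collecting base points and walking counterexamples toward them is the mechanism of the CDNF algorithm in [Bs93], and Lemma 2.1 adapts its counting argument. The decision list hypothesis, the suspended copies of the leaf learner, and access to a leaf function through a fixed assignment all appear in [BTW98]. Comparing a counterexample with a stored representative is familiar from automata learning [RS93], as is passing counterexamples to subordinate learners [AD18]. The contribution here is the observation that walks made with different values of $y$ can share one count. This makes the grouping, and everything that supports it, unnecessary. None of the cited results is assumed in the proofs.

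Section 2 gives the model, the representation and the counting lemma. Section 3 treats constant leaves, Section 4 proves Theorem 1, and Section 5 treats lattices. Each of these three sections depends only on Section 2.

## 2 Preliminaries

### 2.1 The Learning Model

We work in the exact learning model of [A88]. The learner has two kinds of access to a target $f$.

- A *membership query* names an input and returns the value of $f$ there.
- An *equivalence query* names a hypothesis $h$. It returns "Yes" if $h\equiv f$, and otherwise an arbitrary *counterexample*, that is, an input at which $h$ and $f$ differ.

A class is *exactly learnable* if some algorithm finds a hypothesis equivalent to any target in the class, in time polynomial in the number of variables and the size of the target's smallest representation. The size of a tree includes the sizes of its leaf labels. Function values may lie in any set, since we only copy them and compare them for equality.

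### 2.2 Function Representation

For the analysis, fix a tree with $s$ leaves that represents the target $f(x,y)$. The learner knows neither the tree nor $s$. For $x\in\{0,1\}^n$, let $x[i]$ be its $i$th bit and let $L(x)$ be the leaf it reaches. We identify a leaf with the set of assignments that reach it. A leaf *fixes* the coordinates tested on its path, and its other coordinates are *free*. Flipping a free coordinate of $x$ changes neither $L(x)$ nor $f(x,\cdot)$.

The learner keeps a list of *anchors* $a_1,\dots,a_k\in\{0,1\}^n$. Each anchor $a$ has a *guard* $R_a$, which is a CNF formula over $X$. The guard *accepts* $x$ if $R_a(x)=1$. Given functions $h_a$ over $Y$, we form the decision list [R87]

$$h=[R_{a_1}h_{a_1},\ \dots,\ R_{a_k}h_{a_k},\ 1\,h_{a_1}].\tag{1}$$

Its value at $(x,y)$ is $h_a(y)$ for the first anchor $a$ whose guard accepts $x$. If there is no such anchor, its value is $h_{a_1}(y)$.

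### 2.3 Updating the Representation

Anchors and guards change only through the following two operations.

- **ADD$(x)$** is *permitted* when no guard accepts $x$. It appends $x$ to the list of anchors, with the empty CNF $R_x\equiv1$ as its guard.

- **CUT$(a,x,y)$** is *permitted* when $a$ is an anchor, $R_a(x)=1$ and $f(x,y)\ne f(a,y)$. Start with $b=x$. As long as some bit in which $b$ differs from $a$ can be flipped while keeping $f(b,y)\neq f(a,y)$, flip one such bit. When none remains, let $D=\{i: b[i]\ne a[i]\}$ and conjoin to $R_a$ the clause
$$K(z)=\bigvee_{i\in D}\bigl(z[i]=a[i]\bigr).$$

At Hamming distance $d$ from $a$, the walk tries at most $d$ flips before it moves closer or stops. Given $f(a,y)$, a CUT therefore costs at most $n(n+1)/2\le n^2$ membership queries.

**Lemma 2.1** *Starting from the empty list, any sequence of permitted operations contains at most $s$ ADDs and at most $s(s-1)$ CUTs.*

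**Proof** Consider one CUT$(a,x,y)$, with final point $b$, set $D$ and clause $K$. Since $f(b,y)\ne f(a,y)$, the leaves $L(a)$ and $L(b)$ are different.

We first count the ADDs. The paths of $a$ and $b$ part at some node, which tests a coordinate $i$. Then $i\in D$, and every $z\in L(a)$ has $z[i]=a[i]$. So $K$ is true on all of $L(a)$. This holds for every clause of $R_a$, so $R_a$ always accepts all of $L(a)$. A permitted ADD therefore places its anchor in a leaf that has no anchor yet. Hence there are at most $s$ ADDs.

We now count the CUTs. No $i\in D$ is free in $L(b)$, because flipping it would preserve $f(b,y)$ and the walk would not have stopped. Since $b\in L(b)$, it follows that

$$D=\{\,i: L(b)\text{ fixes coordinate } i \text{ to } 1-a[i]\,\}.$$

Thus $K$ is determined by $a$ and the leaf $L(b)\ne L(a)$, and only $s-1$ clauses are possible for each anchor. The walk only moves toward $a$, so $x$ differs from $a$ in every coordinate of $D$, and $K(x)=0$. But $R_a(x)=1$ before the CUT, so $K$ was not yet a clause of $R_a$. Hence each anchor undergoes at most $s-1$ CUTs. ∎

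## 3 Learning Trees with Constant Leaves

This case shows the use of Lemma 2.1 in its simplest form. Since $Y$ is empty, we omit the argument $y$.

**Theorem 2:** *For any set $C$ of constants, $s^2$ equivalence queries and $s^2(n^2+1)$ membership queries suffice to learn $DT(X,\emptyset,C)$ in polynomial time.*

**Proof** Begin with ADD$(0^n)$ and query $f(0^n)$. Repeatedly ask an equivalence query with the list (1), taking $h_a$ to be the constant $f(a)$. On receiving a counterexample $x$, query $f(x)$. If no guard accepts $x$, perform ADD$(x)$. Otherwise the first anchor $a$ whose guard accepts $x$ has $f(a)=h(x)\ne f(x)$, and we perform CUT$(a,x)$.

All these operations are permitted. By Lemma 2.1 there are at most $(s-1)+s(s-1)=s^2-1$ counterexamples. Each is handled in polynomial time with at most $n^2+1$ membership queries. ∎

## 4 Learning Trees with Functions at the Leaves

The general algorithm has one more way to use a counterexample, which is to pass it to a learner for $C$.

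**Theorem 1:** *If $C$ is exactly learnable, then so is $DT(X,Y,C)$. If the learner for $C$ uses at most $E$ equivalence queries and $M$ membership queries on each leaf function, then $s^2+sE$ equivalence queries and $s^2(n^2+2)+s(M+2E)$ membership queries suffice.*

**Proof** Let $\mathcal A$ be the learner for $C$. Whenever an anchor $a$ is added, we start a copy $\mathcal A_a$ of $\mathcal A$. Its target is $f(a,\cdot)$, which is the label of $L(a)$ and so belongs to $C$. We answer its membership query at $y$ by querying $f(a,y)$.

A copy runs until it asks an equivalence query or halts, and $h_a$ denotes the hypothesis that it then submits or outputs. A copy that has asked an equivalence query waits until we give it a counterexample, and then continues in the same way. Figure 1 gives the whole algorithm.

> **LEARN-DT**
>
> 1. ADD$(0^n)$.
> 2. Ask an equivalence query with the list $h$ of (1). If the answer is "Yes", output $h$ and stop. Otherwise let $(x,y)$ be the counterexample.
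> 3. If no guard accepts $x$, perform ADD$(x)$ and go to step 2.
> 4. Let $a$ be the first anchor whose guard accepts $x$. Query $f(x,y)$ and $f(a,y)$.
> 5. If the two values differ, perform CUT$(a,x,y)$ and go to step 2.
> 6. Otherwise give $y$ to $\mathcal A_a$ as a counterexample and go to step 2.

*Figure 1: An algorithm that learns $DT(X,Y,C)$.*

The algorithm stops only with a correct hypothesis, so we need to bound the number of counterexamples. Each falls into one of three cases.

- *Case 1: it is used in step 3.* The ADD is permitted. By Lemma 2.1, and because step 1 has used one ADD, this happens at most $s-1$ times.

- *Case 2: it is used in step 5.* The CUT is permitted. By Lemma 2.1, this happens at most $s(s-1)$ times.

- *Case 3: it is used in step 6.* Here
$$h_a(y)=h(x,y)\ne f(x,y)=f(a,y),$$
so $y$ is a true counterexample to $h_a$ for the target $f(a,\cdot)$. Thus every answer that any copy receives is correct for its own fixed target. In particular, $\mathcal A_a$ is waiting for a counterexample, since had it halted we would have $h_a\equiv f(a,\cdot)$. There are at most $s$ copies, and each asks at most $E$ equivalence queries. So this case happens at most $sE$ times.

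Including the final query, the number of equivalence queries is at most

$$(s-1)+s(s-1)+sE+1=s^2+sE.$$

### 4.1 Algorithm Complexity

The copies of $\mathcal A$ ask at most $sM$ membership queries. Step 4 asks at most $2(s^2+sE)$ in total, and the walks ask at most $s^2n^2$. The sum is $s^2(n^2+2)+s(M+2E)$.

Let $T$ bound the running time of $\mathcal A$ on the leaf functions, so that we may take $E,M\le T$. The copies run for at most $sT$ steps in all. Each hypothesis consists of at most $s(s-1)$ clauses of at most $n$ literals, together with at most $s+1$ hypotheses of $\mathcal A$, each of length at most $T$. The total time is therefore polynomial in $s$, $n$, $|Y|$ and $T$.

Finally, take the tree fixed in Section 2.2 to be a smallest representation of $f$. Its size bounds both $s$ and the size of every leaf label. So $T$, and with it the total time, is polynomial in that size and the number of variables. ∎

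## 5 Learning Trees with Leaves from a Lattice

Theorem 2 already gives the required query bounds for any set of values. It remains to express the hypotheses using the lattice operations.

**Theorem 3:** *If $C$ is a bounded lattice, the bounds of Theorem 2 also hold with hypotheses that are depth-three formulas over the lattice.*

**Proof** Read the boolean values $0$ and $1$ as the bottom and top of the lattice. Begin with ADD$(0^n)$, query $f(0^n)$, and use the hypothesis

$$h(x)=\bigwedge_{a}\bigl(f(a)\vee\neg R_a(x)\bigr),$$

where $a$ ranges over the anchors. Each $\neg R_a$ is a DNF formula, so $h$ is a meet of joins of terms, as in [BTW98]. The value $h(x)$ is the meet of the values $f(a)$ over the anchors whose guards accept $x$.

On receiving a counterexample $x$, query $f(x)$. If no guard accepts $x$, perform ADD$(x)$. Otherwise some anchor $a$ with $R_a(x)=1$ has $f(a)\ne f(x)$, since a nonempty meet of copies of $f(x)$ equals $f(x)$. Find such an anchor from the stored values and perform CUT$(a,x)$. By Lemma 2.1 there are at most $s^2-1$ counterexamples, each handled in polynomial time with at most $n^2+1$ membership queries. ∎

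## 6 Open Problems

The proof leaves two questions unanswered.

1. The algorithm needs to know $X$ and $Y$ in order to form the input $(a,y)$. Can this knowledge be dispensed with? The question is from [BTW98].
2. Two leaves with the same label may be learned separately. If there are only $t$ distinct labels, can an equally simple algorithm replace the term $sE$ in Theorem 1 by $O(tE)$?

## References

[A88] Dana Angluin. Queries and Concept Learning. *Machine Learning*, 2(4):319–342, 1988.

[AD18] George Argyros and Loris D'Antoni. The Learnability of Symbolic Automata. In *Computer Aided Verification*, 2018.

[BBBKV00] Amos Beimel, Francesco Bergadano, Nader H. Bshouty, Eyal Kushilevitz and Stefano Varricchio. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47(3):506–530, 2000.

[Bs93] Nader H. Bshouty. Exact Learning via the Monotone Theory. In *Proceedings of the 34th Symposium on Foundations of Computer Science*, pages 302–311, 1993.

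[BTW98] Nader H. Bshouty, Christino Tamon and David K. Wilson. On Learning Decision Trees with Large Output Domains. *Algorithmica*, 20, 1998. doi:10.1007/PL00009188. Extended abstract in *Proceedings of the Eighth Annual Conference on Computational Learning Theory*, pages 190–197, 1995.

[FS22] Yotam M. Y. Feldman and Sharon Shoham. Invariant Inference with Provable Complexity from the Monotone Theory. arXiv:2208.07451, 2022.

[R87] Ronald L. Rivest. Learning Decision Lists. *Machine Learning*, 2:229–246, 1987.

[RS93] Ronald L. Rivest and Robert E. Schapire. Inference of Finite Automata Using Homing Sequences. *Information and Computation*, 103(2):299–347, 1993.
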